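\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\dotprod}[1]{\left\langle #1\right\rangle}
\newcommand{\Lone}{\texttt{SPSL1}}
\newcommand{\Ltwo}{\texttt{SPSL2}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title{One Slack Variable Buys a Nearly Quadratic Speedup\\ for Stochastic Polyak Stepsizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The slack methods \Lone{} and \Ltwo{} differ from earlier stochastic Polyak methods by one scalar that is carried across iterations. We ask whether this scalar can change the rate of convergence, and we show that it can. In $d$-dimensional linear regression with uniform noise of unknown width, the last iterate of either method reaches accuracy $\varepsilon$ after $\cO(d/\varepsilon)$ samples, which is optimal among all estimators. In contrast, once $d$ exceeds a universal constant, every rule that computes its step size from the current loss, the gradient norm and the iteration count needs $\Omega(d/(\varepsilon^2\log(1/\varepsilon)))$ samples. The upper bound comes from a last-iterate theory for general convex losses that does not assume interpolation. For bounded noise with mass of order at least $u^\alpha$ within $u$ of each endpoint, this theory gives the minimax rate $((d+\log(1/\delta))/T)^{1/\alpha}$ in one pass and $\cO(d)$ memory, even if the noise is biased and the data are dependent.
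\end{abstract}

\section{Introduction}

Stochastic Polyak methods such as \texttt{SPS}$_{\max}$~\cite{SPS} and \texttt{ALI-G}~\cite{ALIG} take steps that aim to make the sampled loss zero. Gower, Blondel, Gazagnadou and Pedregosa~\cite{Slack} replaced this target by a \emph{slack variable} that is learned together with the parameters. Their methods, \Lone{} and \Ltwo{}, are derived from the problem of minimizing the largest loss over the data.

It has not been clear what the slack variable gains. The bounds in~\cite{Slack} treat the max loss as an over-approximation of the average loss. They have the same form as the bounds for \texttt{SGD} and \texttt{SPS}$_{\max}$, including a constant error term when the model does not interpolate. In most of the logistic regression experiments there, the methods with and without a running slack behave almost identically. This leaves a basic question.
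\begin{quote}
\emph{Is there a problem on which one slack variable achieves a rate that no step size rule without memory can achieve?}
\end{quote}
We show that linear regression with bounded noise is such a problem. There the most informative examples are those with the largest losses, and the slack variable learns which losses count as large. Our contributions are as follows.

\paragraph{Convergence to the Max loss Solution.} For convex losses and a suitable schedule of the slack parameter $\lambda$, we prove that the last iterates of \Lone{} and \Ltwo{} converge with high probability to the solution of the max loss problem (Theorem~\ref{theo:main}). The updates are unchanged and there is no constant error term.

\paragraph{Minimax Rates in One Pass.} For regression with uniform noise, the error after $T$ samples is $\cO(d/T)$, compared with $\sqrt{d/T}$ for least squares. We give the rate for every polynomial decay of the noise at its endpoints (Theorem~\ref{theo:tuned}), and prove that it is optimal jointly in $T$, $d$ and the confidence level (Theorem~\ref{theo:minimax}).

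\paragraph{Adapting to the Noise.} One run of \Lone{} with geometrically decreasing $\lambda$ needs no information about the noise and loses only logarithmic factors. Logarithmically many runs on the same stream remove these factors (Theorem~\ref{theo:untuned}).

\paragraph{Memory is Necessary.} No rule that sets the step size from the current loss, gradient norm and iteration count improves on the least squares rate by more than a logarithmic factor, uniformly in the noise width (Theorem~\ref{theo:noslack}). This covers \texttt{SGD}, \texttt{SPS}$_{\max}$ and \texttt{ALI-G} with all schedules of their parameters.

\section{Related work}

\paragraph{Setup and Notation.}
At iteration $t$ a method holds $z^t=(w^t,s^t)\in\R^d\times\R$ and receives a random, convex, non-negative loss $\ell_t$. We write $\nabla\ell_t$ for a measurable choice of subgradient and $g_t=\nabla\ell_t(w^t)$. The past is a $\sigma$-field $\cF_t$, with $z^t$ measurable for $\cF_t$ and $\ell_t$ measurable for $\cF_{t+1}$. Conditional probability and expectation given $\cF_t$ are $\Prob_t$ and $\E_t$. Throughout, $z^\star=(w^\star,s^\star)$ is a fixed point such that
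\begin{equation}\label{eq:feasible}
\ell_t(w^\star)\le s^\star\quad\mbox{almost surely, for all }t .
\end{equation}
Interpolation is the case $s^\star=0$. The methods are not given $s^\star$. We write $v_+=\max\{v,0\}$ and $d_\delta=d+\log(1/\delta)$ for $\delta\in(0,1)$.

\paragraph{Polyak methods without interpolation.}
The slack methods of~\cite{Slack} extend the Passive-Aggressive methods of~\cite{Crammer}. A variant with one slack per example is studied in~\cite{FUVAL}, whose analysis shows no advantage over \texttt{SGD}. Orabona and D'Orazio~\cite{Orabona} show that Polyak steps with an underestimated target can fail to converge.

\paragraph{Random projections and step decay.}
When $s^\star$ is known, the constraints $\ell_t(w)\le s^\star$ can be solved by Polyak's random feasibility method~\cite{Polyak}. Renegar and Zhou~\cite{Renegar} give its rates under a probabilistic growth condition, which our Definition~\ref{def:edge} resembles. Nedi\'c~\cite{Nedic} combines such steps with steps on an objective, and \Lone{} is essentially a method of this kind on the epigraph. Geometric decay of a step size on sharp problems goes back at least to Goffin~\cite{Goffin}, with a stochastic version in~\cite{Davis}. We use that idea together with an exponential drift argument in the style of Hajek~\cite{Hajek}.

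\paragraph{Recursive estimation under bounded noise.}
The closest earlier work is by Rangan and Goyal~\cite{Rangan} and Powell~\cite{Powell}. They project onto one constraint at a time and obtain errors of order essentially $1/T$. Their method needs the exact noise bound, and by Theorem~\ref{theo:noslack} no preset sequence of guesses can replace it. Ellipsoid methods that estimate the bound are known to be consistent~\cite{Lin}, but they store a $d\times d$ matrix. We are not aware of an earlier method with $\cO(d)$ memory that attains the rate $d/T$ with an unknown bound.

\paragraph{Batch estimators.}
Rates of order $1/T$ are known for estimators that keep all constraints, both in consistent reconstruction~\cite{Whitehouse} and in system identification~\cite{Li}. For the exact minimizer of the empirical max loss, Yi and Neykov~\cite{Yi} prove an error of $\cO(d\log(2d)/T)$ with uniform noise and Gaussian inputs. Adaptation to an unknown symmetric noise law is studied in~\cite{Kao,ComptonValiant,WangGao}. Compton and Schramm~\cite{ComptonSchramm} obtain the optimal regression rate up to logarithms for symmetric log-concave noise. These adaptive methods work on stored batches and also handle unbounded noise, which we do not. Our results need no symmetry, log-concavity or independence, and use each sample once.

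\section{Variational perspective on the slack}

\subsection{The slack parameter as a pull}

Both methods of~\cite{Slack} have the form
\begin{equation}\label{eq:variational}
z^{t+1}=\operatorname*{argmin}_{z=(w,s)}\ \norm{z-z^t}^2+\varphi(s)\quad\mbox{s.t.}\quad \ell_t(w^t)+\dotprod{g_t,w-w^t}\le s .
\end{equation}
For \Lone{}, $\varphi(s)=2\lambda s$ and the constraint $s\ge0$ is added. The solution is
\[
\tau_t=\frac{(\ell_t(w^t)-s^t+\lambda)_+}{1+\norm{g_t}^2},\quad
w^{t+1}=w^t-\min\Big\{\tau_t,\frac{\ell_t(w^t)}{\norm{g_t}^2}\Big\}g_t,\quad
s^{t+1}=(s^t-\lambda+\tau_t)_+ .
\]
For \Ltwo{}, $\varphi(s)=\lambda s^2$. With $\hat\lambda=1/(1+\lambda)$ the solution is
\[
\tau_t=\frac{(\ell_t(w^t)-\hat\lambda s^t)_+}{\hat\lambda+\norm{g_t}^2},\qquad
w^{t+1}=w^t-\tau_tg_t,\qquad s^{t+1}=\hat\lambda(s^t+\tau_t).
\]
We call $p=\varphi'(s^\star)/2$ the \emph{pull}. Thus $p=\lambda$ for \Lone{} and $p=\lambda s^\star$ for \Ltwo{}. In statements about \Ltwo{} we assume $s^\star>0$. The next lemma is the only property of the updates that we use.

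\begin{lemma}\label{lem:pull}
Let $V_t=\norm{z^t-z^\star}^2$. A step of \Lone{} or \Ltwo{} with pull $p$ satisfies
\begin{equation}\label{eq:pull}
V_{t+1}\le V_t+2p(s^\star-s^t)+2p^2-\frac{(\ell_t(w^t)-s^t)_+^2}{2(1+\norm{g_t}^2)} .
\end{equation}
In particular, $\norm{z^{t+1}-z^\star}\le\norm{z^t-z^\star}+2p$.
\end{lemma}
\begin{proof}
By convexity and~\eqref{eq:feasible}, $z^\star$ is feasible in~\eqref{eq:variational}. Let $\Delta=z^{t+1}-z^t$. The optimality condition and the monotonicity of $\varphi'$ give
\[
V_{t+1}\le V_t-\norm{\Delta}^2+\varphi'(s^{t+1})(s^\star-s^{t+1})\le V_t-\norm{\Delta}^2+2p(s^\star-s^{t+1}).
\]
We have $2p(s^t-s^{t+1})\le2p^2+\norm{\Delta}^2/2$. Feasibility of $z^{t+1}$ and Cauchy--Schwarz give $(\ell_t(w^t)-s^t)_+^2\le(1+\norm{g_t}^2)\norm{\Delta}^2$. This proves~\eqref{eq:pull}. The last claim follows from $s^\star-s^t\le\sqrt{V_t}$.
\end{proof}

\subsection{The edge of the loss distribution}

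Inequality~\eqref{eq:pull} has two sources of progress. If the slack is too large, the pull brings $z^t$ closer to $z^\star$ even when $w^t$ does not move. Otherwise progress comes from losses that exceed the slack. The following definition measures how often such losses arrive.

\begin{definition}\label{def:edge}
Let $0<m\le r/6$, $0<q\le1$ and $G\ge1$. The losses have an \emph{$(m,q,G)$-edge at radius $r$} if, for all $t$ and all $\cF_t$-measurable $w$ with $\norm{w-w^\star}\le3r$,
\begin{align}
\Prob_t\big(\ell_t(w)\ge s^\star-m,\ \ 1+\norm{\nabla\ell_t(w)}^2\le G^2\big)&\ge q, \label{eq:E1}\\
\Prob_t\big(\ell_t(w)\ge s^\star+m,\ \ 1+\norm{\nabla\ell_t(w)}^2\le G^2\big)&\ge q\quad\mbox{whenever }\norm{w-w^\star}\ge r/2. \label{eq:E2}
\end{align}
\end{definition}

The definition concerns only a fraction $q$ of the losses. The others are constrained by~\eqref{eq:feasible} alone and may have arbitrarily large gradients.

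\section{Convergence of \Lone{} and \Ltwo{}}

We run the methods in consecutive \emph{stages}, keeping $\lambda$ constant within each. Nothing is reset or averaged between stages. Fix $r_0\ge\norm{z^0-z^\star}$ and let $r_j=2^{-j}r_0$. Stage $j\ge1$ \emph{succeeds} if all its iterates lie within $3r_j$ of $z^\star$ and its last iterate lies within $r_j$. The remaining proofs are in the appendix.

\begin{theorem}\label{theo:main}
Suppose that the losses have an $(m_j,q_j,G)$-edge at radius $r_j$. Let stage $j$ consist of $N_j$ steps of \Lone{} or \Ltwo{} with pull $p_j$, where
\begin{equation}\label{eq:schedule}
N_j\ge\frac{72\,G^2r_j^2}{m_j^2\,q_j},\qquad p_j=\frac{4r_j^2}{m_jN_j}.
\end{equation}
If stage $j$ starts within $2r_j$ of $z^\star$, then conditionally on the past it fails with probability at most
\[
\delta_j=9\exp\Big(-\frac{N_jq_jm_j}{128\,r_j}\Big).
\]
Consequently, if these conditions hold for all $j\le J$, then stages $1,\dots,J$ all succeed with probability at least $1-\sum_{j\le J}\delta_j$.
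\end{theorem}

To reach failure probability $\delta$, a stage needs a length of order $q_j^{-1}\big(G^2r_j^2/m_j^2+(r_j/m_j)\log(1/\delta)\big)$. The rarity $1/q_j$ of informative losses enters only linearly, and the confidence term is added to $G^2$ and does not multiply it. We need both facts for the optimal rates below. First we specialize to the finite data sets of~\cite{Slack}.

\begin{corollary}\label{cor:finite}
Let the $\ell_t$ be drawn independently and uniformly from convex non-negative losses $f_1,\dots,f_n$. Suppose that $F=\max_if_i$ has a unique minimizer $w^\star$, and let $s^\star=F(w^\star)$. Let $G^2$ bound $1+\norm{\nabla f_i}^2$ on the ball of radius $2r_0$ around $w^\star$. For each of the following statements there is a schedule under which it holds with probability at least $1-\delta$.
\begin{enumerate}
\item The iterates $z^t$ converge to $z^\star$.
\item If $F(w)-s^\star\ge\mu\norm{w-w^\star}$ on the ball, with $0<\mu\le1/3$, then $\norm{z^T-z^\star}\le2^{-J}r_0$ for
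$T=\cO\big(nJ(G^2/\mu^2+\log(2J/\delta)/\mu)\big)$.
\item If $F(w)-s^\star\ge\mu\norm{w-w^\star}^2$ on the ball, with $0<\mu\le1/r_0$, and $\varepsilon<r_0$, then $\norm{z^T-z^\star}\le\varepsilon$ for
$T=\cO\big(n(G^2/(\mu\varepsilon)^2+\log(2/\delta)/(\mu\varepsilon))\big)$.
\end{enumerate}
\end{corollary}

The second case gives linear convergence without interpolation and without storing anything per example. The third case includes $L2$-regularized logistic regression.

\section{Regression with Bounded Noise}

We now let $y_t=\dotprod{x_t,w^\star}+\xi_t$ and use the absolute loss $\ell_t(w)=|y_t-\dotprod{x_t,w}|$.

\begin{assumption}\label{ass:reg}
There are $\mu\in(0,1/2]$, $a>0$ and a non-decreasing function $Q:(0,\infty)\to[0,1]$ such that the following hold for all $t$.
\begin{enumerate}
\item For every $\cF_t$-measurable unit vector $v$, we have $\Prob_t\big(|\dotprod{x_t,v}|\ge\mu,\ \norm{x_t}^2\le d/\mu\big)\ge\mu$.
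\item We have $|\xi_t|\le a$. For every $u>0$, both $\Prob(\xi_t\ge a-u\mid\cF_t,x_t)$ and $\Prob(\xi_t\le-a+u\mid\cF_t,x_t)$ are at least $Q(u)$.
\end{enumerate}
\end{assumption}

Condition~\eqref{eq:feasible} then holds with $s^\star=a$. Standard Gaussian inputs satisfy the first item with $\mu=1/4$. The main case of the second item is
\begin{equation}\label{eq:poly}
Q(u)=c_0\min\{1,u/a\}^\alpha,\qquad \alpha>0,\quad c_0>0 .
\end{equation}
Uniform noise has $\alpha=1$ and $c_0=1/2$, and semicircular noise has $\alpha=3/2$. The noise need not have mean zero, and an adversary may choose its law after seeing $x_t$ and the past.

\subsection{Known decay at the endpoints}

\begin{theorem}\label{theo:tuned}
Let Assumption~\ref{ass:reg} hold with~\eqref{eq:poly}, and let $\norm{z^0-z^\star}\le Ra$ with $R\ge2$. There is a constant $C=C(\mu,c_0,\alpha)$ such that, if $T\ge C(d_\delta+\log R)\log R$, then \Lone{} and \Ltwo{} with deterministic schedules of $\lambda$ satisfy
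\begin{equation}\label{eq:rate}
\Prob\Big(\norm{z^T-z^\star}\le Ca\Big(\frac{d_\delta}{T}\Big)^{1/\alpha}\Big)\ge1-\delta,
\qquad
\E\norm{z^T-z^\star}^2\le Ca^2\Big(\frac{d_\delta}{T}\Big)^{2/\alpha}.
\end{equation}
The schedule of \Ltwo{} depends only on $(T,d,\delta,R,\mu,c_0,\alpha)$, and not on $a$. The schedule of \Lone{} also uses $a$, but $a$ can be replaced by any upper bound, both in the schedule and in~\eqref{eq:rate}.
\end{theorem}

For uniform noise the rate is easy to read off from Theorem~\ref{theo:main}. At distance $r$ from the solution, a fraction of order $r/a$ of the samples is informative, and order $d$ informative samples halve the distance. Stage $j$ therefore has length of order $ad/r_j$, and the last stage dominates the total. The bound is on $z^T$, so the slack also estimates the noise width at the rate $d/T$.

\begin{remark}[Dependent data]
Let $X_{k+1}=MX_k+\zeta_k$ with $X_0=0$, $\norm{M}\le1/2$ and $\zeta_k$ independent and uniform on $[-1,1]^d$. Take $x_t=X_{2t+1}$, let $y_t$ be a fixed coordinate of $X_{2t+2}$, and let $\cF_t=\sigma(X_0,\dots,X_{2t})$. Then $\norm{x_t}^2\le4d$. Symmetry and the Paley--Zygmund inequality for $\dotprod{\zeta_{2t},v}$ give $\Prob_t(|\dotprod{x_t,v}|\ge12^{-1/2})\ge3/32$. Hence Assumption~\ref{ass:reg} holds with $\mu=1/16$, and each row of $M$ is learned from one trajectory at the rate $d/T$.
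\end{remark}

\subsection{Unknown decay at the endpoints}

By Lemma~\ref{lem:pull}, a stage can increase the error by at most twice its total pull. Decreasing $\lambda$ too far therefore does little harm, and this allows schedules that ignore the noise. Fix an integer $J\ge1$. In both procedures below, stage $j$ of \Lone{} uses $\lambda=16r_j/(\mu N)$, where $N$ is the length of that stage. The only inputs are $T$, $J$, $r_0$ and $\mu$.

\paragraph{Single run.} Perform $J$ stages of length $\lfloor T/J\rfloor$ and return the last iterate $\hat z$.

\paragraph{Parallel runs.} Let $L_i=\big\lfloor\frac{T}{2J}+\frac{T}{4(i+1)^2}\big\rfloor$, so that $L_0+\dots+L_{J-1}\le T$. Start $J$ copies from $z^0$ on the same stream. Copy $k$ performs stages $j=1,\dots,k$ with lengths $L_{k-j}$ and ends at $z^{(k)}$. Let $z^{(0)}=z^0$. Following Lepski's method~\cite{Lepski}, return $\hat z=z^{(\hat k)}$, where $\hat k\in\{0,\dots,J\}$ is the largest index such that $\norm{z^{(k)}-z^{(k-1)}}\le3r_k$ for all $1\le k\le\hat k$.

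\begin{theorem}\label{theo:untuned}
Let Assumption~\ref{ass:reg} hold and let $\delta\in(0,1)$.
\begin{enumerate}
\item There is $C=C(\mu)$ such that, for any $u>0$ with $Q(u)\ge CJ(d_\delta+\log J)/T$, the single run satisfies
$\norm{\hat z-z^\star}\le C(u+2^{-J}r_0)$ with probability at least $1-\delta$.
\item Under~\eqref{eq:poly} there is $C=C(\mu,c_0,\alpha)$ such that, if $T\ge CJ(d_\delta+\log J)$, the parallel runs satisfy
$\norm{\hat z-z^\star}\le Ca(d_\delta/T)^{1/\alpha}+4\cdot2^{-J}r_0$ with probability at least $1-\delta$.
\end{enumerate}
\end{theorem}

The first part holds for every $Q$. For example, it gives linear convergence when the noise has atoms at both endpoints. With $J$ logarithmic in $r_0$ divided by the smallest accuracy of interest, the second part recovers the high-probability bound in~\eqref{eq:rate} without knowledge of $a$, $c_0$, $\alpha$ or $\delta$. It uses $\cO(Jd)$ memory and $\cO(Jd)$ time per sample.

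\section{Lower Bounds}

\subsection{All estimators}

The rate~\eqref{eq:rate} cannot be improved by storing the data or by knowing $a$.

\begin{theorem}\label{theo:minimax}
For every $\alpha>0$ there is $c>0$ with the following property. Let $a>0$, $\delta\le1/4$ and $T\ge d_\delta$. For every estimator $\hat w$ based on $T$ samples, there are $w^\star$ with $\norm{w^\star}\le a$ and an i.i.d.\ model with $x_t\sim\mathcal N(0,I_d)$ such that
\[
\Prob\big(\norm{\hat w-w^\star}\ge c\,a\,(d_\delta/T)^{1/\alpha}\big)\ge\delta .
\]
The model satisfies Assumption~\ref{ass:reg} and~\eqref{eq:poly} with $c_0=\frac12(2/3)^\alpha$. For $\alpha=1$ the noise can be taken uniform on $[-a,a]$ and independent of $x_t$.
\end{theorem}

For $\alpha>2$ this rate is slower than $\sqrt{d/T}$. This does not conflict with the usual bounds for least squares, because the noise in our class can be biased.

\subsection{Methods without a slack variable}

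We call a method \emph{memoryless} if
\begin{equation}\label{eq:memoryless}
w^{t+1}=w^t-\gamma_t\big(\ell_t(w^t),\norm{g_t}\big)\,g_t
\end{equation}
for some deterministic measurable functions $\gamma_t:[0,\infty)^2\to\R$. This class contains \texttt{SPS}, \texttt{SPS}$_{\max}$, \texttt{ALI-G} and the damped method \texttt{SPS}$_{dam}$ of~\cite{Slack}, with any preset caps, targets and relaxation parameters. It also contains \texttt{SGD} on any differentiable function of the absolute residual, even a function that changes with $t$.

\begin{theorem}\label{theo:noslack}
There are universal constants $C$ and $d_0$ such that the following holds for $d\ge d_0$. Under $\Prob^a$, let $x_t\sim\mathcal N(0,I_d)$ and $\xi_t\sim\mathrm{Unif}[-a,a]$ be all independent. For every memoryless method, every $w^0\ne w^\star$, every $T$ and every $\varepsilon\in(0,1/2]$,
\begin{equation}\label{eq:noslack}
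\int_1^2\Prob^a\Big(\min_{t\le T}\norm{w^t-w^\star}\le\varepsilon\Big)\,da
\ \le\ \frac{\varepsilon^4}{\norm{w^0-w^\star}^4}+\frac{C\,T\varepsilon^2\log(1/\varepsilon)}{d}.
\end{equation}
\end{theorem}

This answers the question of the introduction. Let $\norm{w^0-w^\star}=1$, and ask for accuracy $\varepsilon$ with probability $1/2$ for every $a\in[1,2]$. By Theorem~\ref{theo:tuned}, each of \Lone{} and \Ltwo{} achieves this from $s^0=0$ with a single schedule and $\cO(d/\varepsilon)$ samples. By~\eqref{eq:noslack}, a memoryless method needs
\[
T=\Omega\Big(\frac{d}{\varepsilon^2\log(1/\varepsilon)}\Big)
\]
samples, even if it is credited with its best iterate.

The reason is that only residuals of size close to $a$ move the iterate towards $w^\star$ on average, while steps on smaller residuals add noise. To be fast at width $a$, a rule must respond much more strongly at $a$ than below $a$. Lemma~\ref{lem:telescope} shows that one function can do this only for a small set of widths.

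\section{Conclusion}

On regression with bounded noise, \Lone{} and \Ltwo{} are minimax optimal in one pass with $\cO(d)$ memory. For uniform noise of unknown width, memoryless methods are slower by a factor of nearly $1/\varepsilon$. Thus the slack variable does change the rate, and it does so through the max loss formulation of~\cite{Slack}.

The results have limits. The upper bounds rely on the hard bound~\eqref{eq:feasible} and do not cover outliers. Theorem~\ref{theo:noslack} concerns the iterates of~\eqref{eq:memoryless}, and says nothing about averaging, momentum or other forms of memory. We have not optimized constants or run experiments.

\appendix

\section{Auxiliary Lemmas}

\begin{lemma}\label{lem:entropy}
Let $Z\sim\mathcal N(0,1)$, let $v>0$, and let $k$ be an integer random variable with $|k|\le|Z|/v$. Its entropy is at most $\phi(v)$, where $\phi(v)=\log3+2\log(1+1/v)$ for $v<1$ and $\phi(v)=Ce^{-v^2/4}$ for $v\ge1$, with $C$ universal.
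\end{lemma}
\begin{proof}
Since $\sum_{i\in\mathbb Z}(1+|i|)^{-2}\le3$, Gibbs' inequality gives $H(k)\le\log3+2\E\log(1+|k|)$. Jensen's inequality gives the first bound. For $v\ge1$ let $\pi_i=\Prob(k=i)$. If $i\neq0$, then $-\pi_i\log\pi_i\le\sqrt{\pi_i}\le e^{-i^2v^2/4}$. Also $-\pi_0\log\pi_0\le1-\pi_0\le e^{-v^2/2}$. Summing over $i$ gives the second bound.
\end{proof}

\begin{lemma}\label{lem:telescope}
Let $B:\R\to[0,\infty)$ be non-decreasing, $\beta>0$ and $K\ge1$. Define
\[
\Phi(a)=\Big(K\min\Big\{\beta,\sqrt{\beta\,\big(B(a+\beta)-B(a-\beta)\big)}\Big\}-B(a-\beta)\Big)_+ .
\]
Then $\int_1^2\Phi(a)\,da\le\beta^2+4K^2\beta^2\log(1+2K/\beta)$.
\end{lemma}
\begin{proof}
Let $\tilde B=\beta^2+\min\{B,2K\beta\}$ and $B_\pm=\tilde B(a\pm\beta)$. We claim that
\begin{equation}\label{eq:logbound}
\Phi(a)\le\beta^2+2K^2\beta\log(B_+/B_-).
\end{equation}
This is clear if $\Phi(a)=0$. It is also clear if $B_+>2B_-$, because $\Phi(a)\le K\beta$.

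In the remaining case $B(a-\beta)<K\beta$, so $B_-=\beta^2+B(a-\beta)$. If $B(a+\beta)\le2K\beta$, then $B_+-B_-=B(a+\beta)-B(a-\beta)$. Otherwise $B_+-B_-\ge\beta$. Either way the minimum in $\Phi$ is at most $\sqrt{\beta(B_+-B_-)}$, and so
\[
\Phi(a)\le\beta^2+K\sqrt{\beta(B_+-B_-)}-B_-\le\beta^2+\frac{K^2\beta}{4}\,\frac{B_+-B_-}{B_-}.
\]
Since $x\le2\log(1+x)$ on $[0,1]$, this proves~\eqref{eq:logbound}.

For a bounded non-decreasing function $f$ we have $\int_\R(f(a+\beta)-f(a-\beta))\,da=2\beta(\sup f-\inf f)$. Apply this to $f=\log\tilde B$, for which $\sup f-\inf f\le\log(1+2K/\beta)$, and integrate~\eqref{eq:logbound} over $[1,2]$.
\end{proof}

\section{Convergence theory of \Lone{} and \Ltwo{}}

\subsection{Proof of Theorem~\ref{theo:main}}

Drop the index $j$, count time from the start of the stage, and condition on the past, so that $V_0\le4r^2$. Define
\[
\theta=\frac{q}{16pr},\qquad \eta=\theta pm=\frac{qm}{16r}\le\frac1{96},\qquad \kappa=\theta r^2=\frac{Nqm}{64r}.
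\]
By~\eqref{eq:schedule} we have $N\eta=4\kappa$ and $18p^2G^2/q\le pm$.

\paragraph{One step.} Suppose that $V_t\le9r^2$ and let $\sigma=s^\star-s^t$. We claim that there are an $\cF_t$-measurable $v\in[0,4r]$ and an indicator $I$ with $\Prob_t(I=1)\ge q$ such that
\begin{equation}\label{eq:onestep}
V_{t+1}-V_t\le2p^2+2pv-\frac{Iv^2}{8G^2}+
\begin{cases}-2pm&\mbox{if }V_t\ge r^2/2,\\ +2pm&\mbox{if }V_t<r^2/2.\end{cases}
\end{equation}
If $V_t<r^2/2$, take $v=(\sigma-m)_+$ and let $I$ indicate the event in~\eqref{eq:E1}. Then $\sigma\le v+m$, and $(\ell_t(w^t)-s^t)_+\ge v$ when $I=1$, so~\eqref{eq:onestep} follows from~\eqref{eq:pull}.

If $V_t\ge r^2/2$, take $v=(\sigma+m)_+$, so that $\sigma\le v-m$. By~\eqref{eq:pull} it suffices to find an event of conditional probability at least $q$ on which $(\ell_t(w^t)-s^t)_+\ge v/2$ and $1+\norm{g_t}^2\le G^2$. If $\norm{w^t-w^\star}\ge r/2$, the event in~\eqref{eq:E2} works. Otherwise $|\sigma|\ge r/2\ge3m$, and the event in~\eqref{eq:E1} works: if $\sigma<0$ then $v=0$, and if $\sigma>0$ then $\sigma-m\ge v/2$.

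\paragraph{Exponential drift.} Using $1-e^{-x}\ge\frac12\min\{1,x\}$ for $x\ge0$, we get
\[
\log\E_t\exp\Big(2\theta pv-\frac{\theta Iv^2}{8G^2}\Big)\le2\theta pv-\frac q2\min\Big\{1,\frac{\theta v^2}{8G^2}\Big\}\le\frac{16\,\theta p^2G^2}{q}.
\]
For the last inequality, if the minimum equals $1$ we use $2\theta pv\le8\theta pr=q/2$, and otherwise we maximize the quadratic in $v$.

Let $M_t=e^{\theta V_t}$. Since $2p^2+16p^2G^2/q\le pm$, inequality~\eqref{eq:onestep} gives $\E_tM_{t+1}\le e^{-\eta}M_t$ if $V_t\ge r^2/2$, and $\E_tM_{t+1}\le e^{3\eta}M_t$ otherwise. As $e^{3\eta}-e^{-\eta}\le5\eta$, we conclude that
\begin{equation}\label{eq:drift}
\E_tM_{t+1}\le e^{-\eta}M_t+5\eta e^{\kappa/2}\qquad\mbox{whenever }V_t\le9r^2 .
\end{equation}

\paragraph{End of the stage.} Let $\tau$ be the first time that $V_t>9r^2$. Iterating~\eqref{eq:drift} from $M_0\le e^{4\kappa}$ gives
\[
\E\big[M_N\mathbf 1_{\{\tau\ge N\}}\big]\le e^{4\kappa-N\eta}+\frac{5\eta e^{\kappa/2}}{1-e^{-\eta}}\le7e^{\kappa/2}.
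\]
By Markov's inequality, $\Prob(V_N>r^2,\ \tau\ge N)\le7e^{-\kappa/2}$. Summing~\eqref{eq:drift} up to time $\tau\wedge N$ gives $\E M_{\tau\wedge N}\le e^{4\kappa}+20\kappa e^{\kappa/2}$. Hence
\[
\Prob(\tau\le N)\le e^{-5\kappa}+20\kappa e^{-17\kappa/2}\le2e^{-\kappa/2},
\]
where we used $20\kappa e^{-8\kappa}\le1$. The stage therefore fails with probability at most $9e^{-\kappa/2}=\delta_j$.

A successful stage $j$ ends within $r_j=2r_{j+1}$ of $z^\star$. The last claim of the theorem follows by summing over the first stage that fails. \qed

\subsection{Proof of Corollary~\ref{cor:finite}}

For any $w$, an index attaining $F(w)\ge s^\star$ is sampled with probability at least $1/n$. So the losses have an $(m,1/n,G)$-edge at radius $r_j$ for any positive $m\le r_j/6$ such that $F-s^\star\ge m$ on the shell $r_j/2\le\norm{w-w^\star}\le3r_j$. Such an $m$ exists by continuity, compactness and the uniqueness of $w^\star$.

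For the first statement, take $N_j$ so large that $\delta_j\le2^{-j}\delta$ for all $j$. For the second, take $m_j=\mu r_j/2$ and the least admissible $N_j$ with $\delta_j\le\delta/J$. For the third, take $J=\lceil\log_2(r_0/\varepsilon)\rceil$, $m_j=\mu r_j^2/4$ and the least admissible $N_j$ with $\delta_j\le2^{j-J-1}\delta$. Summing the $N_j$ gives the stated bounds. \qed

\subsection{One stage of regression}

\begin{lemma}\label{lem:regstage}
Let Assumption~\ref{ass:reg} hold and let $C_\mu=2304/\mu^4$. Consider a stage with radius $r$, length $N$ and pull $p=16r/(\mu N)$.
\begin{enumerate}
\item The stage increases the distance to $z^\star$ by at most $32r/\mu$.
\item If it starts within $2r$ of $z^\star$ and $NQ(\mu r/4)\ge C_\mu d_\delta$, then it fails with conditional probability at most $\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first claim follows from Lemma~\ref{lem:pull}. For the second, let $w$ be $\cF_t$-measurable, $e=w-w^\star$ and $m=\mu r/4$. With conditional probability at least $\mu$ we have $|\dotprod{x_t,e}|\ge\mu\norm{e}$ and $\norm{x_t}^2\le d/\mu$. Given $x_t$, with probability at least $Q(m)$ the noise lies within $m$ of the endpoint whose sign is opposite to that of $\dotprod{x_t,e}$. If $e=0$, either endpoint can be used. On these events
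\[
\ell_t(w)=|\xi_t-\dotprod{x_t,e}|\ge a-m+\mu\norm{e},\qquad 1+\norm{\nabla\ell_t(w)}^2\le2d/\mu .
\]
Thus the losses have an $(m,\mu Q(m),\sqrt{2d/\mu})$-edge at radius $r$. Condition~\eqref{eq:schedule} becomes $NQ(m)\ge C_\mu d$ with the stated pull. The failure probability is at most $9\exp(-\mu^2NQ(m)/512)\le9e^{-4d_\delta}\le\delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{theo:tuned}}

Constants in this proof depend only on $(\mu,c_0,\alpha)$. Let $r_0=Ra$, $b=\log_2R$ and $\varepsilon=a(C_1d_\delta/T)^{1/\alpha}$, with $C_1$ chosen below. For $C$ large enough, the condition on $T$ gives $\varepsilon\le a$. Let $J\ge1$ be the least integer with $r_J\le\varepsilon$, so that $r_J>\varepsilon/2$. Define
\[
\bar\delta_j=8^{\,j-J-1}\delta,\qquad N_j=\Big\lceil\frac{C_\mu\big(d+\log(1/\bar\delta_j)\big)}{Q(\mu r_j/4)}\Big\rceil,\qquad j=1,\dots,J .
\]

We first check that these stages fit into $T$ steps. By~\eqref{eq:poly},
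\[
N_j=\cO\big((d_\delta+J-j)\max\{1,(a/r_j)^\alpha\}\big).
\]
The stages with $r_j\le a$ therefore have total length $\cO(d_\delta(a/\varepsilon)^\alpha)$, by summing a geometric series. There are fewer than $b$ other stages, each of length $\cO(d_\delta+b+\log(2a/\varepsilon))$. Also $b\log(2a/\varepsilon)\le b^2+\cO((a/\varepsilon)^\alpha)$. Hence
\[
\sum_jN_j=\cO\big(T/C_1+(d_\delta+b)b\big),
\]
which is at most $T$ once $C_1$ and then $C$ are large enough. Increase $N_J$ so that the sum equals $T$, and use the pulls $p_j=16r_j/(\mu N_j)$.

By Lemma~\ref{lem:regstage}, stage $j$ is the first to fail with probability at most $\bar\delta_j$, and these probabilities sum to less than $\delta$. If no stage fails, the final error is at most $r_J\le\varepsilon$. If stage $j$ is the first to fail, the final error is at most $2r_j+\sum_{i\ge j}32r_i/\mu\le66r_j/\mu$. Thus
\[
\E\norm{z^T-z^\star}^2\le r_J^2+\sum_{j=1}^J8^{\,j-J-1}(66/\mu)^2\,4^{J-j}r_J^2=\cO(\varepsilon^2).
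\]

The integers $J$ and $N_j$ depend on $a$ only through the ratios $r_j/a=2^{-j}R$. For \Ltwo{} the slack parameter is $p_j/a=16\cdot2^{-j}R/(\mu N_j)$, which does not involve $a$. For \Lone{} and any $\bar a\ge a$, we have $Q(u)\ge c_0\min\{1,u/\bar a\}^\alpha$ and $\norm{z^0-z^\star}\le R\bar a$, so the same proof applies with $\bar a$. \qed

\subsection{Proof of Theorem~\ref{theo:untuned}}

\paragraph{Single run.} Take $C\ge2C_\mu$. Since $Q\le1$, the condition on $u$ implies $T\ge J$, so each stage has length at least $T/(2J)$. Let $k$ be the largest $j\in\{1,\dots,J\}$ with $\mu r_j/4\ge u$, and let $k=0$ if there is none. Then $r_k\le\max\{r_J,8u/\mu\}$.

By Lemma~\ref{lem:regstage} with failure probability $\delta/J$, stages $1,\dots,k$ all succeed with probability at least $1-\delta$. The remaining stages add at most $32r_k/\mu$ to the error. Hence $\norm{\hat z-z^\star}\le(1+32/\mu)r_k$.

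\paragraph{Parallel runs.} Let $\varepsilon=a(C_1d_\delta/T)^{1/\alpha}$. Let $k^\star$ be the largest $k\in\{0,\dots,J\}$ with $r_k\ge\varepsilon$, and let $k^\star=0$ if there is none. Then $r_{k^\star}\le\max\{r_J,2\varepsilon\}$. Since $T\ge2J$, we have $L_i\ge\max\{T/(4J),\,T/(8(i+1)^2)\}$.

Consider stage $j$ of copy $k$, where $1\le j\le k\le k^\star$, and let $i=k^\star-j$. Its length is $L_{k-j}\ge L_i$ and its radius is $r_j\ge2^i\varepsilon$. Hence
\[
L_{k-j}\,Q(\mu r_j/4)\ge c_0\Big(\frac\mu4\Big)^\alpha\min\Big\{\frac{T}{4J},\ \frac{C_12^{\alpha i}d_\delta}{8(i+1)^2}\Big\}\ge C_\mu\big(d_\delta+4\log(i+2)\big)
\]
for $C_1$ and $C$ large enough, using $i+2\le J+1$ for the first term of the minimum. By Lemma~\ref{lem:regstage}, this stage is the first of its copy to fail with probability at most $\delta/(i+2)^4$. Each value of $i$ corresponds to $i+1$ pairs $(j,k)$, and $\sum_{i\ge0}(i+1)/(i+2)^4<1$.

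So with probability at least $1-\delta$ we have $\norm{z^{(k)}-z^\star}\le r_k$ for all $k\le k^\star$. On this event $\hat k\ge k^\star$ by the triangle inequality, and
\[
\norm{\hat z-z^\star}\le r_{k^\star}+\sum_{k>k^\star}3r_k\le4r_{k^\star}\le8\varepsilon+4r_J .
\]
This completes the proof. \qed

\section{Proofs of the Lower Bounds}

\subsection{Proof of Theorem~\ref{theo:minimax}}

\paragraph{The models.} Let $x\sim\mathcal N(0,I_d)$, a uniform sign $S$, and $U\in(0,a]$ with $\Prob(U\le u)=(u/a)^\alpha$ be independent. Let $\zeta=\dotprod{x,w^\star}$ and $Y=S(a-U)$.

For general $\alpha$, let $k$ be an integer nearest to $\zeta/U$ and set $y=Y+kU$. The noise $\xi=y-\zeta$ satisfies $S\xi\in[a-3U/2,\,a-U/2]$. Hence $|\xi|\le a$. Given $x$, the noise lies within $u$ of a prescribed endpoint with probability at least $\frac12\Prob(U\le2u/3)$. This gives~\eqref{eq:poly} with the stated $c_0$.

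For uniform noise we take $\alpha=1$ and use dithered quantization~\cite{Schuchman}. Let $k$ be an integer nearest to $(\zeta-Y)/(2a)$ and set $y=Y+2ak$. Since $Y$ is uniform on $[-a,a]$, the noise $y-\zeta$ is uniform on $[-a,a]$ given $x$.

In both models $y$ is a function of $(S,U,k)$, and
\begin{equation}\label{eq:kbound}
|k|\le2|\zeta|/U .
\end{equation}
Indeed, in the first model $|k|\le|\zeta|/U+1/2$, and $k\ne0$ forces $|\zeta|\ge U/2$. In the second model $|k|\le1+|\zeta|/(2a)$, and $k\ne0$ forces $|\zeta|\ge U$.

\paragraph{Information in one sample.} Let $w^\star$ have any distribution on the sphere of radius $\varepsilon$, independent of $(x,S,U)$. Then $\zeta\sim\mathcal N(0,\varepsilon^2)$ is independent of $U$. By~\eqref{eq:kbound} and Lemma~\ref{lem:entropy}, the mutual information satisfies
\[
I(w^\star;x,y)\le I(w^\star;k\mid x,S,U)\le H(k\mid U)\le\E\,\phi\Big(\frac U{2\varepsilon}\Big)\le\Big(\frac{2\varepsilon}a\Big)^\alpha\int_0^\infty\alpha v^{\alpha-1}\phi(v)\,dv .
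\]
The integral is finite. Also $\Prob(U\le2|\zeta|)\le\E(2|\zeta|/a)^\alpha$. So there is $C_\alpha\ge1$ such that both $I(w^\star;x,y)$ and $\Prob(U\le2|\zeta|)$ are at most $\pi=C_\alpha(\varepsilon/a)^\alpha$. In both choices below $\pi\le1$, so $\varepsilon\le a$.

\paragraph{The dimension term.} Let $d\ge32$. By the Varshamov--Gilbert bound~\cite[Lemma~2.9]{Tsybakov}, $\{\pm1\}^d$ contains at least $2^{d/8}$ points with pairwise Hamming distances at least $d/8$. Scaling by $\varepsilon/\sqrt d$ gives a set $W$ on the sphere of radius $\varepsilon$ with pairwise distances at least $\varepsilon/\sqrt2$.

Let $w^\star$ be uniform on $W$ and choose $\varepsilon$ so that $T\pi=(d/32)\log2$. The samples are independent given $w^\star$, so together they carry information at most $T\pi$. By Fano's inequality, any guess of $w^\star$ is wrong with probability at least $1-(T\pi+\log2)/\log|W|\ge1/2$. Applying this to a point of $W$ nearest to $\hat w$ shows that, for some $w^\star\in W$, we have $\norm{\hat w-w^\star}\ge\varepsilon/(2\sqrt2)$ with probability at least $1/2$.

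\paragraph{The confidence term.} Choose $\varepsilon$ so that $\pi=\log(1/\delta)/(4T)\le1/4$. Fix a unit vector $v$ and generate the data for $w^\star=\varepsilon v$ and $w^\star=-\varepsilon v$ from the same $(x_t,S_t,U_t)$. With probability at least
\[
(1-\pi)^T\ge e^{-2\pi T}=\sqrt\delta\ge2\delta
\]
we have $U_t>2|\zeta_t|$ for all $t$. Then $k_t=0$ in both cases by~\eqref{eq:kbound}, and the two data sets coincide. On this event $\hat w$ is at distance at least $\varepsilon$ from one of $\pm\varepsilon v$. So for one of these two choices of $w^\star$, the error is at least $\varepsilon$ with probability at least $\delta$.

For $d\ge32$ the theorem follows by taking the larger of the two lower bounds. For $d<32$ the second suffices, because then $d_\delta\le25\log(1/\delta)$. \qed

\subsection{Proof of Theorem~\ref{theo:noslack}}

Let $e^t=w^t-w^\star$. We show that $\norm{e^t}^{-4}$ grows slowly on average over $a$. All constants $C$ are universal.

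\paragraph{Reduction to scalars.} Fix $t$, condition on the past, and let $\rho=\norm{e^t}>\varepsilon$. Let $\nu=\norm{x_t}$ and $\theta=\dotprod{x_t,e^t}/(\nu\rho)$. Then $\nu$ and $\theta$ are independent, their law does not depend on the past, and $Z=\nu\theta\sim\mathcal N(0,1)$.

The density of $\theta$ is proportional to $(1-\theta^2)^{(d-3)/2}$ on $(-1,1)$. Let $A=(1-|\theta|)^{-2}\le4(1-\theta^2)^{-2}$. The moments of the Beta distribution give $\E\theta^8\le105/d^4$, and $\E A^{12}\le C$ for $d\ge100$. By H\"older's inequality, for $d\ge d_0$ with $d_0$ large enough,
\begin{equation}\label{eq:moments}
\E[20A\theta^2]\le\frac12,\qquad \E\big[A^3\theta^2(Z^2+|Z|)\big]\le\frac Cd .
\end{equation}

The residual is $v=\xi_t-\rho\nu\theta$, and almost surely $g_t=-\operatorname{sign}(v)x_t$. With $h(v)=\operatorname{sign}(v)\,\nu\,\gamma_t(|v|,\nu)$, the update is $e^{t+1}=e^t+h(v)x_t/\nu$. Given $\nu$, the function $h$ does not depend on $a$, $\rho$ or $\theta$. Writing $u=h(v)/\rho$, we have
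\[
\norm{e^{t+1}}^{-4}-\rho^{-4}=\rho^{-4}\,\Gamma,\qquad\Gamma=(1+2\theta u+u^2)^{-2}-1 .
\]

\paragraph{Pointwise bounds.} Let $\omega=|u|/\sqrt{1+u^2}$ and $Y=2\theta u/(1+u^2)$. Then $|Y|\le|\theta|$, $Y^2\le4\theta^2\omega^2$ and $1+2\theta u+u^2=(1+u^2)(1+Y)$. We also have $(1+u^2)^{-2}\le1-\omega^2$ and
\[
(1+Y)^{-2}=1-2Y+\frac{Y^2(3+2Y)}{(1+Y)^2}\le1-2Y+5AY^2 .
\]
Combining these gives
\begin{equation}\label{eq:core}
\Gamma\le-\frac{4\theta u}{(1+u^2)^3}+(20A\theta^2-1)\,\omega^2 .
\end{equation}
The first term is at most $4|\theta|\omega$, and $4|\theta|\omega-\omega^2\le4\theta^2$. Since $\omega\le1$ and $|\theta|\le1$, it follows that
\begin{equation}\label{eq:rim}
\Gamma\le24A\min\{\theta^2,\,|\theta|\omega\}.
\end{equation}

\paragraph{Small residuals only add noise.} Given $(\nu,\theta)$, the residual is uniform on $[-a-\rho\nu\theta,\,a-\rho\nu\theta]$. Split this interval into the \emph{core} $\{|v|\le a-\rho\nu|\theta|\}$, which may be empty, and the rest. The rest lies in $\{\,\big||v|-a\big|\le\rho\nu|\theta|\,\}$, and there we use~\eqref{eq:rim}.

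On the core we use~\eqref{eq:core} and integrate over $\theta$ first, with $\nu$ and $v$ fixed. The first term of~\eqref{eq:core} integrates to zero, since it is odd in $\theta$ and the core depends only on $|\theta|$. In the second term, $20A\theta^2$ increases with $|\theta|$, while the indicator that $v$ is in the core decreases with $|\theta|$. These two are negatively correlated, so~\eqref{eq:moments} gives
\[
\E_\theta\big[(20A\theta^2-1)\mathbf 1_{\{|v|\le a-\rho\nu|\theta|\}}\big]\le-\tfrac12\,\Prob_\theta\big(|v|\le a-\rho\nu|\theta|\big).
\]
Therefore, with the expectation on the right taken over $(\nu,\theta)$,
\begin{equation}\label{eq:gain}
2a\,\E_t\Gamma\le\E\Big[24A\int_{||v|-a|\le\rho|Z|}\min\{\theta^2,|\theta|\omega\}\,dv-\frac12\int_{|v|\le a-\rho|Z|}\omega^2\,dv\Big].
\end{equation}

\paragraph{Averaging over the width.} Let $\rho_k=2^k\varepsilon$ for $k\ge0$, and suppose that $\rho\in[\rho_k,2\rho_k]$. For fixed $(\nu,\theta)$ with $Z\ne0$, define
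\[
\omega_k(v)=\frac{|h(v)|}{\sqrt{\rho_k^2+h(v)^2}},\qquad B(b)=\frac1{\theta^2}\int_{|v|\le b}\omega_k(v)^2\,dv,\qquad\beta=2\rho_k|Z|,\qquad K=768A .
\]
None of these depends on $a$ or on the exact value of $\rho$. We have $\omega_k/2\le\omega\le\omega_k$ and $\rho|Z|\le\beta$. The set $\{\,\big||v|-a\big|\le\beta\,\}$ has measure at most $4\beta$. By Cauchy--Schwarz, the bracket in~\eqref{eq:gain} is at most
\[
96A\theta^2\min\Big\{\beta,\sqrt{\beta\big(B(a+\beta)-B(a-\beta)\big)}\Big\}-\frac{\theta^2}8B(a-\beta)\ \le\ \frac{\theta^2}8\,\Phi(a),
\]
with $\Phi$ as in Lemma~\ref{lem:telescope}. Since $a\ge1$, we obtain
\begin{equation}\label{eq:increment}
\E_t\norm{e^{t+1}}^{-4}-\norm{e^t}^{-4}\le D_{t,k}(a),\qquad\mbox{where }\ D_{t,k}(a)=\rho_k^{-4}\,\E[\theta^2\Phi(a)]\ge0 .
\end{equation}
The function $D_{t,k}$ is deterministic. Because $\rho_k\ge\varepsilon$, we have $\log(1+2K/\beta)\le\log(1/\varepsilon)+K/|Z|$. Lemma~\ref{lem:telescope} and~\eqref{eq:moments} now give
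\begin{equation}\label{eq:average}
\int_1^2D_{t,k}(a)\,da\le\frac{C\log(1/\varepsilon)}{\rho_k^2}\,\E\big[A^3\theta^2(Z^2+|Z|)\big]\le\frac{C\log(1/\varepsilon)}{4^k\varepsilon^2d}.
\end{equation}

\paragraph{Summing over time.} Let $\tau$ be the first time that $\norm{e^t}\le\varepsilon$. Before $\tau$, inequality~\eqref{eq:increment} holds for some $k\ge0$, so the expected increment is at most $\sum_{k\ge0}D_{t,k}(a)$. By Markov's inequality,
\[
\varepsilon^{-4}\,\Prob^a(\tau\le T)\le\E\norm{e^{\tau\wedge T}}^{-4}\le\norm{e^0}^{-4}+\sum_{t<T}\sum_{k\ge0}D_{t,k}(a).
\]
Integrating over $a\in[1,2]$ and using~\eqref{eq:average} proves~\eqref{eq:noslack}. \qed

\end{document}
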